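# How Far Can the Diffusion Coefficient Steer a Generative Process? Constrained vs Unconstrained Score Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion coefficient $h$ of a generative process has no effect on its output when the score is exact. Cao, Chen, Luo and Zhou showed that it can amplify or suppress a small score error. We ask which distributions a fixed trained score can be made to generate through $h$ alone, when $h$ may depend on position as well as time. We determine the closure of this set in every dimension $d\ge2$, without convexity or smallness assumptions. If the trained score has nonzero curl at a single point, every probability density can be approached, and the infimum of the KL error is zero. If the score is a gradient, a density can be approached exactly when its Lorenz curve lies below one curve, obtained from a scalar ODE driven by the Fokker–Planck residual. This gives exact formulas for the smallest KL and total variation errors.

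## 1. Introduction

A trained diffusion model [2] comes with a family of generative processes, indexed by a diffusion coefficient $h$. The family includes the probability flow and the usual reverse SDE. All its members produce the data distribution $p_0$ if the score is exact, and they generally disagree otherwise.

Cao, Chen, Luo and Zhou [1] proposed to regard $h$ as a control and to minimize the KL error over it. They studied the leading coefficient $L(h)$ of this error for a small score perturbation, at $h=0$ and as $h\to\infty$. For strongly log-concave data, they found that large diffusion removes early errors but leaves a floor $\mathcal T$, set by the score error at the final time. They also noted that their bound on $\mathcal T$ has a special form for *constrained* score models, which are parameterized as gradients.

The identity that makes $h$ free remains valid when $h$ depends on position. We solve the control problem over this full family of scalar coefficients, by answering a broader question: **with the trained score frozen, which distributions can be generated by choosing $h$?**

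### Related works

For time-dependent $h$, Schaeffer, Rosa and Valle [3] prove general KL bounds and solve the optimal control problem in a Gaussian example. The works [4, 5] optimize an upper bound on the error. Position-dependent coefficients are standard in MCMC [6], and Behjoo and Zhang [7] use marginal-preserving changes of the noise to control frozen diffusion models. We know of no earlier determination of the reachable set, or of the optimal error, for a general trained score.

Whether a score model should be constrained is discussed in [8, 9, 10]. For spatially constant $h$, an error that is divergence-free with respect to the true marginals is invisible [9, 10]. Our first result shows that such an error can produce any output once $h$ varies in space. The Fokker–Planck residual in our second result is used in [11, 12] as a regularizer and to bound the gap between ODE and SDE.

Several tools come from elsewhere. Ordering densities by relative Lorenz curves is known as thermomajorization [13]. Repeated averaging is known to approximate an exchange [14, 15], and Appx. C.3 uses the protocol of [15]. On a finite network, kinetic parameters can change stationary populations within bounds set by the heat along paths [16]. Appx. B exploits the failure of such bounds in the continuum. The minimizers in Appx. D are analogous to the least favorable distributions of [17].

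### Our approach

We apply pulses to $h$ and leave the score error arbitrary. A strong pulse confined to a ball brings that ball to its local steady state, and we build every control from this operation. In dimension at least two, a thin chain of balls can connect distant regions while holding almost no mass. Such a chain divides mass according to the line integral of the score along it. For a gradient, this integral is fixed by the endpoints. Otherwise it can be made arbitrarily large.

### Main contributions

- For a score that is not a gradient, every density can be approached and the optimal KL error is zero (Prop. 3.2).
- For a constrained score, we characterize the reachable set (Prop. 3.3) and compute the optimal error (Prop. 3.4). We then compare its leading coefficient with $\mathcal T$ (Prop. 3.5).

### Notation convention

We write $q(A)=\int_Aq$, $\|\cdot\|_p$ for Lebesgue norms, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\gamma$ for the standard Gaussian density. A Markov operator is a positive, mass-preserving linear map on $L^1(\mathbb R^d)$. Balls are open. Positive constants $c,C$ may change between occurrences.

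## 2. Background

### Generative processes

The forward process is $dX_t=-\frac12X_t\,dt+dW_t$, with densities $p_t$. Put $p^\leftarrow_t=p_{T-t}$. All other time-dependent objects run in the generative direction, from noise at $t=0$ to data at $t=T$.

Let $s_t$ be the trained approximation of $\nabla\log p_t^\leftarrow$, and let $b_t(x)=\frac12(x+s_t(x))$ be the velocity of its probability flow. For a scalar coefficient $h_t(x)\ge0$, consider

$$dY_t=\Big(b_t+\tfrac12h_t^2s_t+h_t\nabla h_t\Big)(Y_t)\,dt+h_t(Y_t)\,dW_t,\qquad \mathrm{law}(Y_0)=q_0. \tag{1}$$

When $h$ depends only on time, this is the process studied in [1]. Its density $q^h_t$ solves

$$\partial_tq=-\nabla\cdot(b_tq)+\tfrac12\nabla\cdot\big(h_t^2(\nabla q-s_tq)\big). \tag{2}$$

If $s_t=\nabla\log p^\leftarrow_t$ and $q_0=p_T$, then $q^h_t=p^\leftarrow_t$ for every $h$.

### The reachable set

We call $h$ *admissible* if $[0,T]$ splits into finitely many intervals such that, on each of them, $h$ is smooth up to the endpoints and independent of $x$ outside a compact set. Define

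$$\mathcal R_t=\text{the closure in }L^1\text{ of }\{q_t^h: h\text{ admissible}\}.$$

## 3. Analysis of the terminal distributions

### 3.1. Set-up and assumptions

**Assumption 3.1.** The following hold in this section and in the appendices.

1. The dimension is $d\ge2$.
2. The field $s$ is smooth on $[0,T]\times\mathbb R^d$, and each of its $x$-derivatives of order at least one is bounded. Moreover, $|\partial_ts_t(x)|\le C(1+|x|)$ and $x\cdot s_t(x)\le C-c|x|^2$.
3. The initial density satisfies $q_0(x)\ge ce^{-C|x|^2}$, and $\mathrm{KL}(p_0\|\gamma)<\infty$.

Part (2) holds for the exact score of any Gaussian mollification of a compactly supported law, plus any error that is bounded with all its derivatives. Part (3) allows both $q_0=p_T$ and $q_0=\gamma$. We assume no relation between $s$ and $p_0$.

### 3.2. Score function is not a gradient

**Proposition 3.2.** *Suppose that the Jacobian $\nabla s_t(x)$ is not symmetric at some $(t,x)$. Then $\mathcal R_T$ contains every probability density, and*

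$$\inf_h\mathrm{KL}(p_0\|q_T^h)=0 .$$

The proof is in Appx. B. The curl may be arbitrarily weak and may lie far from the data. A path that spirals around it many times has a very large line integral of $s_t$. Noise confined to that path then moves mass in one direction only.

The same mechanism can destroy a good model: $\sup_h\mathrm{TV}(p_0,q_T^h)=1$, however small the score error is.

### 3.3. Score function is a gradient

In the remaining case, $s_t=\nabla\log\pi_t$ for probability densities $\pi_t$. Their *Fokker–Planck residual* $R_t$ is defined by

$$\partial_t\pi_t+\nabla\cdot(b_t\pi_t)=R_t\pi_t. \tag{3}$$

For $\nu\in L^1$ and $\alpha\in[0,1]$, define the *Lorenz curve*

$$\ell_t[\nu](\alpha)=\sup\Big\{\int f\nu:\ 0\le f\le1,\ \int f\pi_t=\alpha\Big\}.$$

It is continuous and concave in $\alpha$, and 1-Lipschitz in $\nu\in L^1$. Its derivative is the decreasing rearrangement of $\nu/\pi_t$ under $\pi_t$.

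Put $J_t=\ell_t[-R_t\pi_t]$, and let $G_t$ be the flow of the scalar equation

$$\dot\alpha=-J_t(\alpha). \tag{4}$$

Appx. C.1 shows that $G_t$ is an increasing homeomorphism of $[0,1]$ with $G_t(\alpha)\le\alpha$. Since $q_0>0$, the curve

$$\Lambda=\ell_0[q_0]\circ G_T^{-1}$$

is also an increasing homeomorphism. It depends only on $s$ and $q_0$.

**Proposition 3.3.** *If $s_t$ is a gradient for every $t$, then $\Lambda$ is concave and*

$$\mathcal R_T=\{\text{probability densities }\mu:\ \ell_T[\mu]\le\Lambda\}.$$

*Equivalently, $\mu\in\mathcal R_T$ if and only if $\mu(A)\le\Lambda(\pi_T(A))$ for every Borel set $A$.*

The proof is in Appx. C. The noise can rearrange or average the ratio $q/\pi_t$, but only the residual can spread its values. The extremal strategy keeps the largest ratios where the residual is most negative, and (4) records the result.

Since $J_t\le\frac12\|R_t\pi_t\|_1$, constrained models are stable uniformly in $h$:

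$$\sup_h\mathrm{TV}(q^h_T,\pi_T)\le\mathrm{TV}(q_0,\pi_0)+\frac12\int_0^T\|R_t\pi_t\|_1\,dt .$$

**Remark.** A Markov kernel preserving $\pi_t$ cannot increase $\ell_t$. Applying Appx. C.2 on successive time intervals, we see that $\ell_T\le\Lambda$ still holds if such kernels are inserted as correctors. No exact MCMC corrector enlarges $\mathcal R_T$.

### 3.4. The optimal error

**Proposition 3.4.** *Suppose that $s_t$ is a gradient for every $t$. Let $P=\ell_T[p_0]$, and let $\Gamma$ be the least concave majorant of $P\circ\Lambda^{-1}$ on $[0,1]$. Then*

$$\inf_h\mathrm{KL}(p_0\|q_T^h)=\int_0^1\Gamma'\log\Gamma',\qquad \inf_h\mathrm{TV}(p_0,q_T^h)=\max_{[0,1]}\,(P-\Lambda).$$

*Both vanish if and only if $P\le\Lambda$.*

See Appx. D for the proof. In particular, these values are lower bounds for every schedule that depends only on time.

### 3.5. Small error in a constrained score

For a bounded function $f_t$, let $f_t^\sharp$ be the decreasing rearrangement of $\int f_tp^\leftarrow_t-f_t$ under $p_t^\leftarrow$. Let $\Pi$ be the projection in $L^2(0,1)$ onto the cone of nonincreasing functions.

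**Proposition 3.5.** *Suppose that the exact score satisfies Assumption 3.1(2), that $q_0=p_T$, and that $s_t=\nabla\log p^\leftarrow_t+\epsilon\nabla\varphi_t$ with $\varphi\in C_c^\infty([0,T]\times\mathbb R^d)$. Put*

$$\psi_t=\partial_t\varphi_t+\tfrac12\Delta\varphi_t+\big(\tfrac x2+\nabla\log p_t^\leftarrow\big)\cdot\nabla\varphi_t,\qquad D=\varphi_T^\sharp-\varphi_0^\sharp-\int_0^T\psi_t^\sharp\,dt .$$

*Then, as $\epsilon\downarrow0$,*

$$\inf_h\mathrm{KL}(p_0\|q_T^h)=L_{\rm opt}\,\epsilon^2+o(\epsilon^2),\qquad L_{\rm opt}=\tfrac12\|\Pi D\|_2^2\le\tfrac12\mathrm{Var}_{p_0}(\varphi_T).$$

The proof is in Appx. E. Under the assumptions of [1], the last quantity is their floor $\mathcal T$. This follows from their eigenfunction expansion [1, Appx. F.1], because $\nabla\cdot(p_0\nabla\varphi_T)$ is their limiting Fokker–Planck operator applied to $p_0\varphi_T$. Large constant diffusion forgets all earlier errors. The optimal control uses them, through the two subtracted terms in $D$, to cancel part or all of the final error.

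## 4. Examples

**Example 1: a rescaled score.** Take $p_0=\mathcal N(0,\sigma_0^2I_d)$, $q_0=p_T$, and the test error of [1], namely $s_t=(1+\epsilon)\nabla\log p^\leftarrow_t$ with $\epsilon>0$. The pairs $(p_0,\pi_T)$ and $(q_0,\pi_0)$ are dilations of each other. Hence $P=\ell_0[q_0]\le\Lambda$, and the optimal error is zero for $d\ge2$.

Dependence on position is needed here. Let $v_t$ be the coordinate variance of $p_t^\leftarrow$. If $h$ depends only on time, then $q_t^h=\mathcal N(0,y_tv_tI_d)$, where

$$v_t\dot y_t=-\epsilon y_t-h_t^2\big((1+\epsilon)y_t-1\big),\qquad y_0=1.$$

Thus $y_T\le\max\{(1+\epsilon)^{-1},\exp(-\epsilon\int_0^Tv_t^{-1}dt)\}<1$ for every such schedule.

**Example 2: a biased score.** Take $p_0=q_0=\gamma$ and $s_t(x)=-x+\theta_t$. Then $\pi_t=\mathcal N(\theta_t,I_d)$ and $R_t=(\dot\theta_t-\theta_t/2)\cdot(x-\theta_t)$. With $\Phi$ the normal distribution function, $J_t=|\dot\theta_t-\theta_t/2|\,\Phi'\circ\Phi^{-1}$. Therefore

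$$P=\Phi(\Phi^{-1}+|\theta_T|),\qquad\Lambda=\Phi(\Phi^{-1}+m),\qquad m=|\theta_0|+\int_0^T|\dot\theta_t-\theta_t/2|\,dt,$$

and the optimal KL error is $\frac12(|\theta_T|-m)_+^2$. A constant bias can be removed entirely.

Now let the bias grow toward the data end: $\theta_t=a_te_1$ with $a_0\ge0$ and $\dot a_t\ge a_t/2$. The optimum becomes $\frac18(\int_0^Ta_t\,dt)^2$, which is exactly the error of the ODE. So the ODE is optimal among all admissible coefficients, whatever the size of the bias. By Prop. 3.2, adding an arbitrarily small local rotation to $s$ lowers this optimum to zero.

**Example 3: dimension one.** Let $d=1$, $s_t(x)=-x$ and $q_0=\mathcal N(1,1)$. Every process (1) preserves $\gamma$, and its stochastic flow preserves order. Hence $q_T^h$ stochastically dominates $\gamma$. It cannot approach $\mathcal N(-1,1)$, although that law has Lorenz curve $\Lambda$. The restriction $d\ge2$ in Prop. 3.3 is therefore necessary.

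## 5. Summary and outlook

In dimension at least two, the diffusion coefficient can steer a score with any curl to any distribution. For a constrained score, its effect is described exactly by one curve.

These are continuous-time statements about what is possible. The controls use knowledge of the target and can be very large on very thin sets, so they do not give an efficient algorithm. Three questions remain open:

1. How large must $h$ be to exploit a curl of a given size?
2. What is the reachable set for $d=1$?
3. What is the reachable set when $h$ depends only on time, or only on position?

## Appendix A. Preliminary results

For admissible $h$, all $x$-derivatives of order at least one of the coefficients in (1) are bounded. The equation therefore generates a continuous stochastic flow of smooth diffeomorphisms [18, Ch. 4]. Its transition operator $S^h_{r,t}$ is the expected push-forward by this flow. We use three standard consequences.

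- $S^h_{r,t}$ is a Markov operator, strongly continuous in $(r,t)$. By concatenation of controls, $S^h_{r,t}\mathcal R_r\subset\mathcal R_t$.
- For $f\in C_b^\infty$, the function $\mathbb E[f(Y_T)\mid Y_t=x]$ has bounded $x$-derivatives and solves the backward equation, piecewise in time.
- If $h$ has compact support, initial data in $C_c^\infty$ give classical solutions of (2) that are smooth and compactly supported in $x$.

Fix $t\in(0,T]$. Call a Markov operator $M$ *available* if $M\mathcal R_t\subset\mathcal R_t$. Products and strong limits of available operators are available.

For a ball $B$, consider the no-flux problem

$$\partial_\tau u=\tfrac12\nabla\cdot(\nabla u-s_tu)\ \text{ in }B,\qquad(\nabla u-s_tu)\cdot n=0\ \text{ on }\partial B. \tag{5}$$

By the Krein–Rutman theorem and Hopf's lemma, it has a unique stationary probability density $\mu_B$, which is smooth and positive on $\overline B$. Every solution converges in $L^1$ to its mass times $\mu_B$. Extend $\mu_B$ by zero and put

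$$M_Bq=q\,1_{B^c}+q(B)\mu_B .$$

**Lemma A.1.** *$M_B$ is available.*

*Proof.* For $0\le\sigma\in C_c^\infty$, let $K^\sigma_\tau$ be the semigroup of $\partial_\tau u=\frac12\nabla\cdot(\sigma^2(\nabla u-s_tu))$. We first show that it is available.

Use the coefficient $\sigma/\sqrt\eta$ on $[t-\eta,t]$, and rescale this interval to $\tau\in[0,1]$. Equation (2) becomes

$$\partial_\tau u^\eta=\tfrac12\nabla\cdot(\sigma^2\nabla u^\eta)-\nabla\cdot(v^\eta u^\eta),\qquad v^\eta=\big(\eta b_r+\tfrac12\sigma^2s_r\big)\big|_{r=t-\eta(1-\tau)}.$$

For fixed initial data in $C_c^\infty$, all the $u^\eta$ are supported in one compact set. On this set $v^\eta-v^0=O(\eta)$ in $C^1$. Integration by parts shows that $w=u^\eta-u^0$ satisfies

$$\tfrac d{d\tau}\|w\|_2^2\le C\|w\|_2^2+C\eta^2 .$$

Thus the transition operators converge strongly in $L^1$ to $K_1^\sigma$. For any admissible $h$ we have $q^h_{t-\eta}\to q_t^h$, so $K_1^\sigma q_t^h\in\mathcal R_t$. Hence $K_\tau^\sigma=K_1^{\sqrt\tau\sigma}$ is available.

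Next choose $\sigma_n\in C_c^\infty(B)$ with $0\le\sigma_n\le1$, eventually equal to one on each compact subset of $B$. These semigroups fix densities supported outside $B$. For $u_0\in C_c^\infty(B)$, the functions $u_n=K_\tau^{\sigma_n}u_0$ satisfy

$$\tfrac d{d\tau}\|u_n\|_2^2+\tfrac12\|\sigma_n\nabla u_n\|_2^2\le C\|u_n\|_2^2 .$$

By interior parabolic regularity, a subsequence converges locally uniformly on $(0,\infty)\times B$. The $L^2$ bound gives convergence in $L^1(B)$ at each time. On bounded time intervals the limit $u$ lies in $L^2(H^1(B))$, and $\sigma_n^2\nabla u_n\rightharpoonup\nabla u$. Testing against functions smooth up to $\partial B$ identifies $u$ as the unique weak solution of (5). The no-flux semigroup is therefore available, and we let $\tau\to\infty$. ∎

**Lemma A.2.** *Let $B=B(a,\delta)$, and let $\lambda_B$ be the probability density on $B$ proportional to $e^{s_t(a)\cdot(x-a)}$. Then $\|\mu_B-\lambda_B\|_1=O(\delta^2)$, uniformly for $a$ in compact sets.*

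*Proof.* Put $r=\mu_B/\lambda_B$. Testing stationarity against $\log r$ gives

$$\int|\nabla\log r|^2\mu_B=\int(s_t-s_t(a))\cdot\nabla\log r\ \mu_B .$$

By Cauchy–Schwarz, the left side is $O(\delta^2)$. It equals $4\int|\nabla\sqrt r|^2\lambda_B$. The Poincaré constant of $\lambda_B$ is $O(\delta^2)$, so $\mathrm{Var}_{\lambda_B}\sqrt r=O(\delta^4)$. Since $\int r\lambda_B=1$,

$$\|\mu_B-\lambda_B\|_1^2\le4\int(\sqrt r-1)^2\lambda_B\le8\,\mathrm{Var}_{\lambda_B}\sqrt r.\qquad∎$$

## Appendix B. Proof of Prop. 3.2

### B.1. Transport along an arc

**Lemma B.1.** *Let $B,B'$ be balls with disjoint closures. Let $\omega$ be a smooth embedded arc from $a\in\partial B$ to $a'\in\partial B'$, normal to the spheres at its endpoints and otherwise outside both closed balls. Then the operator*

$$q\mapsto q\,1_{(B\cup B')^c}+q(B\cup B')\,\frac{\mu_B+\kappa\mu_{B'}}{1+\kappa},\qquad\kappa=\frac{\mu_B(a)}{\mu_{B'}(a')}\exp\int_\omega s_t\cdot dx,$$

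*is available.*

*Proof.* Divide $\omega$ into $n$ pieces of equal length $\delta$, with endpoints $a_0,\dots,a_n$. Put $B_i=B(a_i,2\delta/3)$, $B_{-1}=B$ and $B_{n+1}=B'$. For large $n$, two of these balls meet exactly when their indices are consecutive, and each overlap has volume comparable to $\delta^d$.

Write $\mu_i=\mu_{B_i}$ and $U=\bigcup_iB_i$. Define weights by

$$m_{-1}=1,\qquad m_i\,\mu_i(B_{i+1})=m_{i+1}\,\mu_{i+1}(B_i). \tag{6}$$

Let $Q$ apply all the $M_{B_i}$ with $i$ odd, followed by all those with $i$ even. Consider

$$\nu=\sum_{i\text{ even}}m_i\mu_i+\sum_{i\text{ odd}}m_i\mu_i\,1_{(B_{i-1}\cup B_{i+1})^c},$$

where a missing neighbor is the empty set. By (6), $\nu(B_i)=m_i$ for odd $i$. The odd operators therefore turn $\nu$ into the same expression with the parities exchanged, and the even operators turn it back. So $Q\nu=\nu$.

Each $M_{B_i}$ forgets the position within $B_i$ and gives positive mass to the neighboring balls. Hence there are $k_0$ and $c>0$, depending on $n$, with $Q^{k_0}q\ge c\,q(U)\mu_0$ for all $q\ge0$. By Doeblin's theorem,

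$$Q^kq\longrightarrow q\,1_{U^c}+q(U)\,\nu/\nu(U)\qquad(k\to\infty). \tag{7}$$

This limit is available. It remains to let $n\to\infty$.

For $0\le i\le n$, put $z_i=\int_{B_i}e^{s_t(a_i)\cdot(x-a_i)}dx$, which is comparable to $\delta^d$. On $B_i\cap B_{i+1}$, with $0\le i<n$,

$$s_t(a_i)\cdot(x-a_i)-s_t(a_{i+1})\cdot(x-a_{i+1})=s_t(a_i)\cdot(a_{i+1}-a_i)+O(\delta^2).$$

These overlaps have probability bounded below, so Lem. A.2 and (6) give

$$\frac{m_{i+1}}{z_{i+1}}=\frac{m_i}{z_i}\exp\Big(s_t(a_i)\cdot(a_{i+1}-a_i)+O(\delta^2)\Big).$$

At the two ends, the continuity and positivity of $\mu_B$ and $\mu_{B'}$ give

$$m_0/z_0=(1+o(1))\mu_B(a),\qquad m_n/z_n=(1+o(1))\,m_{n+1}\mu_{B'}(a').$$

Multiplying, we obtain $m_{n+1}\to\kappa$. The ratios $m_i/z_i$ stay bounded, so $\sum_{i=0}^nm_i=O(\delta^{d-1})\to0$, because $d\ge2$. Thus $\nu\to\mu_B+\kappa\mu_{B'}$ in $L^1$. The volume of $U\setminus(B\cup B')$ also tends to zero, so (7) converges strongly to the stated operator. ∎

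### B.2. Reaching every density

By continuity, we may take the time $t$ of nonzero curl in $(0,T)$. After relabeling coordinates, $\partial_1(s_t)_2-\partial_2(s_t)_1>0$ on a closed ball $\overline B(x_*,3r)$, where $r$ may be as small as we wish. Put $H=B(x_*,r)$.

Use polar coordinates $(\varrho,\vartheta)$ in the plane $x_*+\mathrm{span}(e_1,e_2)$. By Stokes' theorem, the circulation $\mathcal C(\varrho)$ of $s_t$ around the circle of radius $\varrho\in[r,3r]$ is positive. On this annulus,

$$s_t\cdot dx=\frac{\mathcal C(\varrho)}{2\pi}\,d\vartheta+dF+g\,d\varrho$$

for smooth single-valued functions $F,g$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $r$ and to $1$ near $3r$. For $k\in\mathbb Z$, the spiral $\vartheta=2\pi k\chi(\varrho)$ is embedded and radial near its endpoints, which do not depend on $k$. Its line integral is

$$k\int_r^{3r}\chi'\,\mathcal C\,d\varrho+O(1).$$

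Let $B$ be a ball whose closure misses $\overline B(x_*,3r)$. Continue the spiral to $\partial B$ by a fixed arc outside these two closed balls. Letting $k\to\pm\infty$ in Lem. B.1 shows that both $V_{H\to B}$ and $V_{B\to H}$ are available, where

$$V_{B\to B'}q=q\,1_{(B\cup B')^c}+q(B\cup B')\mu_{B'} .$$

Now fix $q\in\mathcal R_t$, a probability density $\mu$, and $\varepsilon\in(0,1)$. Small balls have nearly uniform stationary densities, by Lem. A.2. Approximation by continuous functions and Vitali's covering theorem therefore give disjoint balls $D_1,\dots,D_m$ and a probability vector $w$ with

$$\Big\|\mu-\sum_jw_j\mu_{D_j}\Big\|_1<\varepsilon .$$

Choose small balls $D_j'\subset D_j$ and then a small $r$, so that $\overline B(x_*,3r)$ misses every $\overline{D_j'}$, and the union $E$ of these closed balls has $q(E)<\varepsilon$. Choose finitely many disjoint balls $A_i$ with closures outside $E$, such that $q(A_i)<\varepsilon/m$ and $\sum_iq(A_i)>1-\varepsilon$. Grouping them consecutively, assign labels $j(i)$ with

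$$w_j':=\sum_{j(i)=j}q(A_i)\ge(1-\varepsilon)w_j-\varepsilon/m .$$

For each $i$ in turn, apply $V_{A_i\to H}$ and then $V_{H\to D'_{j(i)}}$. Finally, apply every $M_{D_j}$. The result lies in $\mathcal R_t$ and dominates $\sum_jw_j'\mu_{D_j}$. Since $\sum_j\min(w_j,w_j')\ge1-2\varepsilon$, it is within $5\varepsilon$ of $\mu$.

Thus $\mathcal R_t$ contains every density. The probability flow is a bijection on densities, so the same holds at all later times.

### B.3. Convergence in KL divergence

Assumption 3.1(3) implies that $p_0(|\log p_0|+|x|^2)$ is integrable. The reverse Fatou lemma, applied along almost everywhere convergent subsequences, then gives

$$\nu_n\to\nu\text{ in }L^1,\quad\inf_n\nu_n\ge ce^{-C|x|^2}\quad\Longrightarrow\quad\limsup_n\mathrm{KL}(p_0\|\nu_n)\le\mathrm{KL}(p_0\|\nu). \tag{8}$$

Let $S_\delta$ be the transition operator on $[T-\delta,T]$ with $h=1$. For unit noise and uniformly Lipschitz drift, [19, Thm. 1.1] bounds the transition density below by

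$$c\,\delta^{-d/2}\exp\big(-C|y-\Theta_\delta(x)|^2/\delta\big). \tag{9}$$

Here $\Theta_\delta$ is the deterministic flow of the drift, and the constants are uniform in $\delta\le T$.

Put $\nu=(1-\varepsilon)p_0+\varepsilon\gamma$. The maps $\Theta_\delta$ are uniformly bi-Lipschitz, with $\Theta_\delta(0)$ bounded. Integrating (9) against $\varepsilon\gamma$ over $\{x:|y-\Theta_\delta(x)|\le\sqrt\delta\}$ gives $S_\delta\nu(y)\ge c\varepsilon e^{-C|y|^2}$, uniformly in $\delta$. Since $S_\delta\nu\to\nu$, (8) yields

$$\limsup_{\delta\to0}\mathrm{KL}(p_0\|S_\delta\nu)\le-\log(1-\varepsilon).$$

For fixed small $\delta$, Appx. B.2 gives controls with $q^{h_n}_{T-\delta}\to\nu$. These densities all give mass at least $1/2$ to one fixed ball. By (9), the outputs $S_\delta q_{T-\delta}^{h_n}$ have a common Gaussian lower bound. A second use of (8) gives $\inf_h\mathrm{KL}(p_0\|q_T^h)\le\mathrm{KL}(p_0\|S_\delta\nu)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

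## Appendix C. Proof of Prop. 3.3

We use Ryff's theorem [20] in the following form. For $\nu\in L^1$, there is a function $\xi$, uniform on $[0,1]$ under $\pi_t$, such that $\nu/\pi_t=\ell_t[\nu]'(\xi)$ almost everywhere.

### C.1. The scalar equation

Integrating Assumption 3.1(2) along rays gives $ce^{-C|x|^2}\le\pi_t\le Ce^{-c|x|^2}$ and $|R_t|\le C(1+|x|^2)$. Consequently $t\mapsto R_t\pi_t$ is continuous in $L^1$, and

$$\int R_t\pi_t=0,\qquad\int e^{c|R_t|}\pi_t\le C.$$

The law of $R_t$ under $\pi_t$ is continuous in the 1-Wasserstein distance, so $J_t(\alpha)$ is jointly continuous. It is bounded, nonnegative and concave in $\alpha$. Hence it is locally Lipschitz on $(0,1)$, uniformly in $t$.

If $0\le f\le1$ and $\int f\pi_t=\beta>0$, Jensen's inequality gives $\int f|R_t|\pi_t\le C\beta\log(e/\beta)$. Applying this to $f$ and to $1-f$, we get

$$J_t(\beta),\ J_t(1-\beta)\le C\beta\log(e/\beta). \tag{10}$$

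By Osgood's criterion, no solution of (4) enters or leaves an endpoint of $[0,1]$. So (4) has unique solutions in both time directions, and $G_t$ has the properties stated in §3.3.

### C.2. Upper bound

Fix an admissible $h$ and $f\in C_b^\infty$ with $0\le f\le1$. The function $f_t(x)=\mathbb E[f(Y_T)\mid Y_t=x]$ takes values in $[0,1]$ and solves

$$\partial_tf_t+b_t\cdot\nabla f_t+\frac1{2\pi_t}\nabla\cdot(h_t^2\pi_t\nabla f_t)=0 .$$

Put $\alpha(t)=\int f_t\pi_t$. The term containing $h$ integrates to zero, so (3) gives

$$\dot\alpha(t)=\int f_tR_t\pi_t\ge-J_t(\alpha(t)).$$

By comparison, $\alpha(T)\ge G_T(\alpha(0))$. Therefore

$$\int fq_T^h=\int f_0q_0\le\ell_0[q_0](\alpha(0))\le\Lambda\Big(\int f\pi_T\Big).$$

This extends by approximation to measurable $f$ and to $L^1$ limits. Hence $\ell_T[\mu]\le\Lambda$ for all $\mu\in\mathcal R_T$.

### C.3. Rearrangement at a fixed time

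**Lemma C.1.** *Let $t\in(0,T]$ and $q^k\in\mathcal R_t$. If a probability density $\mu$ satisfies $\ell_t[\mu]\le\liminf_k\ell_t[q^k]$ pointwise, then $\mu\in\mathcal R_t$.*

*Proof.* Write $\pi=\pi_t$ and $\ell=\ell_t$.

*Averaging.* For a measurable set with $\pi(A)>0$, put $M_Aq=q1_{A^c}+q(A)\pi1_A/\pi(A)$. For balls, this is the available operator of Lem. A.1. Each $M_A$ is an orthogonal projection in $L^2(1/\pi)$. If $\pi(A\cap A')>0$, von Neumann's alternating projection theorem gives $(M_AM_{A'})^k\to M_{A\cup A'}$ strongly in that space, and hence in $L^1$.

So $M_A$ is available for every connected finite union of balls. Any measurable set can be approximated in $\pi$-measure by a finite union of balls. Since $d\ge2$, the components can be joined by chains of balls of arbitrarily small total volume. Thus every $M_A$ is available.

*Exchange.* Suppose that $q\in\mathcal R_t$ and that $q/\pi$ is constant on each of two disjoint sets $A,A'$ of equal measure. We show that the two constants can be exchanged, following [15]. Cut each set into $n$ pieces of equal measure, and apply the operators $M_{A_i\cup A'_j}$ in lexicographic order of $(i,j)$.

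A particle starting in $A_i$ is first moved at step $(i,1)$. After being moved at step $(i',j)$, it is equally likely to lie in $A_{i'}$ or in $A'_j$. Its next step is then $(i',j+1)$ or $(i'+1,j)$, respectively. To finish in $A$, it needs at least $n$ outcomes of the first kind in $2n-i$ fair tosses. By Hoeffding's inequality, this has probability at most $e^{-i^2/4n}$. The average over $i$ is at most $2/\sqrt n$.

The image of $\pi1_A$ is bounded by $\pi1_{A\cup A'}$, so it converges to $\pi1_{A'}$. The operators fix $\pi1_{A\cup A'}$ and do nothing outside $A\cup A'$. By linearity, the exchanged density lies in $\mathcal R_t$.

*Step functions.* Choose nested partitions into $2^n$ cells of equal $\pi$-measure that generate the Borel sets modulo null sets. Let $E_n$ be the product of the $M_A$ over the cells of the $n$th partition. Suppose that $q=E_nq\in\mathcal R_t$, $\mu=E_n\mu$ and $\ell[\mu]\le\ell[q]$.

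By the Hardy–Littlewood–Pólya and Birkhoff theorems, the vector of cell masses of $\mu$ is a convex combination of permutations of that of $q$, with weights $\lambda_j$. Cut every cell into layers in the proportions $\lambda_j$. Use exchanges to apply the $j$th permutation to the $j$th layers, and then apply $E_n$. The result is $\mu$, so $\mu\in\mathcal R_t$.

*General case.* Choose $n_k\ge k$ with $\|E_{n_k}q^k-q^k\|_1\to0$. Fix $m$ and $\theta\in(0,1)$, and put $\tilde\mu=(1-\theta)E_m\mu+\theta\pi$. At each node $\alpha=j2^{-m}$,

$$\ell[\tilde\mu](\alpha)\le(1-\theta)\ell[\mu](\alpha)+\theta\alpha .$$

The right side is either strictly below $\ell[\mu](\alpha)$ or equal to $\alpha$. Every probability density has Lorenz curve at least $\alpha$. Hence, for large $k$, $\ell[\tilde\mu]\le\ell[E_{n_k}q^k]$ at all nodes. The first curve is linear between nodes and the second is concave, so the inequality holds everywhere. The previous step gives $\tilde\mu\in\mathcal R_t$. Let $m\to\infty$ and $\theta\to0$. ∎

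### C.4. Attainment of the bound

Put $\delta=T/N$ and $t_k=k\delta$. Let $\Psi_{r,t}$ be the flow of $b$, and write $\Psi_k=\Psi_{t_k,t_{k+1}}$. By (3),

$$\partial_t\big[(\Psi_{r,t}^{-1})_\#\pi_t\big]=(\Psi_{r,t}^{-1})_\#(R_t\pi_t).$$

The right side is continuous in $L^1$ as a function of $(r,t)$. Thus, uniformly in $k$,

$$\big\|(\Psi_k^{-1})_\#\pi_{t_{k+1}}-\pi_{t_k}-\delta R_{t_k}\pi_{t_k}\big\|_1=o(\delta). \tag{11}$$

By Ryff's theorem, choose $\xi_k$ uniform under $\pi_{t_k}$ such that $q_0/\pi_0=\ell_0[q_0]'(\xi_0)$, and $-R_{t_k}=J_{t_k}'(\xi_k)$ for $k\ge1$. Starting from $q^0=q_0$, define

$$\hat q^k=\pi_{t_k}\,\ell_{t_k}[q^k]'(\xi_k),\qquad q^{k+1}=(\Psi_k)_\#\hat q^k .$$

We have $\hat q^0=q_0$, and $\hat q^k$ has the same Lorenz curve as $q^k$. By Lem. C.1 and induction, $q^N\in\mathcal R_T$.

Let $g_k(\alpha)$ be the $\pi_{t_{k+1}}$-measure of $\Psi_k(\{\xi_k\le\alpha\})$. Testing with this set gives

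$$\ell_{t_{k+1}}[q^{k+1}](g_k(\alpha))\ge\ell_{t_k}[q^k](\alpha). \tag{12}$$

By (11), $g_0(\alpha)=\alpha+O(\delta)$, and $g_k(\alpha)=\alpha-\delta J_{t_k}(\alpha)+o(\delta)$ uniformly for $k\ge1$. This is a consistent Euler scheme for (4). By Appx. C.1, $g_{N-1}\circ\dots\circ g_0(\alpha)\to G_T(\alpha)$ for $\alpha\in(0,1)$.

Iterate (12), and use that Lorenz curves of densities are nondecreasing. This gives $\liminf_N\ell_T[q^N](\beta)\ge\ell_0[q_0](\alpha)$ whenever $G_T(\alpha)<\beta$. Together with Appx. C.2, it shows that $\ell_T[q^N]\to\Lambda$ pointwise. Hence $\Lambda$ is concave, and Lem. C.1 shows that every $\mu$ with $\ell_T[\mu]\le\Lambda$ belongs to $\mathcal R_T$. ∎

## Appendix D. Proof of Prop. 3.4

### Reduction to the closed set

We first show that $\mathrm{KL}(p_0\|\cdot)$ is upper semicontinuous on $\mathcal R_T$.

If $\pi_0(A)=\beta>0$, at least half of this mass lies in a ball $|x|^2\le C\log(e/\beta)$. The Gaussian lower bound on $q_0$ then gives $q_0(A)\ge c\beta^C$. By (10) and Grönwall's inequality for $\log(e/\beta)$, we also have $1-G_T^{-1}(1-\beta)\ge c\beta^C$. Hence there is $K>1$ such that, for all $\mu\in\mathcal R_T$ and all $A$,

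$$\mu(A)\ge1-\Lambda(1-\pi_T(A))\ge c\,\pi_T(A)^K .$$

Taking $A=\{\mu<\lambda\pi_T\}$ gives $\pi_T(A)\le(\lambda/c)^{1/(K-1)}$. Thus $\mu>0$ almost everywhere. Moreover, with $Z_\mu=\log_+(\pi_T/\mu)$, the functions $e^{\kappa Z_\mu}$ are bounded in $L^2(\pi_T)$ for some $\kappa>0$, uniformly in $\mu$.

Put $r=p_0/\pi_T$, so that $r\log r\in L^1(\pi_T)$. Young's inequality gives

$$\kappa rZ_\mu\le r\log r-r+e^{\kappa Z_\mu}.$$

The functions $rZ_\mu$ are therefore uniformly integrable, and Fatou's lemma gives upper semicontinuity. Both infima over $h$ may now be taken over $\mathcal R_T$.

### Lower bound

A nonnegative random variable $X$ with mean one satisfies

$$\mathbb E[X\log X]=\int_0^\infty\frac{\mathbb E(X-\lambda)_+-(1-\lambda)_+}{\lambda}\,d\lambda . \tag{13}$$

Choose $\xi$ uniform under $\pi_T$ with $r=P'(\xi)$. For $\mu\in\mathcal R_T$ and $\lambda>0$, testing with the sets $\{\xi\le\alpha\}$ gives

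$$\int(p_0-\lambda\mu)_+\ge\max_\alpha\big(P(\alpha)-\lambda\Lambda(\alpha)\big)=\max_u\big(\Gamma(u)-\lambda u\big)=\int_0^1(\Gamma'-\lambda)_+ .$$

The case $\lambda=1$ is the lower bound in total variation. Applying (13) to $p_0/\mu$ under $\mu$, and to $\Gamma'$ on $[0,1]$, gives the lower bound in KL divergence.

### Upper bound

Let $n$ be a power of two, and put

$$A_i=\big\{\tfrac{i-1}n<\xi\le\tfrac in\big\},\qquad P_i=p_0(A_i),\qquad\Lambda_i=\Lambda(\tfrac in)-\Lambda(\tfrac{i-1}n).$$

Let $\Gamma_n\le\Gamma$ be the least concave majorant of the points $(\Lambda(i/n),P(i/n))$. Its vertices divide $\{1,\dots,n\}$ into consecutive blocks $I$, with slopes $c_I$. For $i\in I$, set $w_i=P_i/c_I$ if $c_I>0$, and $w_i=\Lambda_i$ otherwise.

Within each block, $(w_i)$ and $(\Lambda_i)$ are nonincreasing and have the same sum. The partial sums of $w_i$ do not exceed those of $\Lambda_i$, because the points lie below $\Gamma_n$. So any $k$ of the numbers $w_1,\dots,w_n$ sum to at most $\Lambda(k/n)$. By concavity of $\Lambda$ and Prop. 3.3, the density $\mu^n=\sum_inw_i1_{A_i}\pi_T$ lies in $\mathcal R_T$. We have

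$$\mathrm{KL}(p_0\|\mu^n)=\Big[\mathrm{KL}(p_0\|\pi_T)-\sum_iP_i\log(nP_i)\Big]+\int_0^1\Gamma_n'\log\Gamma_n' .$$

The bracket tends to zero by martingale convergence. The last term is at most $\int\Gamma'\log\Gamma'$, by (13) and $\Gamma_n\le\Gamma$. Similarly,

$$\mathrm{TV}(p_0,\mu^n)\le o(1)+\int_0^1(\Gamma_n'-1)_+\le o(1)+\max(P-\Lambda).\qquad∎$$

## Appendix E. Proof of Prop. 3.5

Here $\pi_t$ is proportional to $p_t^\leftarrow e^{\epsilon\varphi_t}$. Substitution in (3) shows that $R_t$ equals $\epsilon\psi_t+\frac12\epsilon^2|\nabla\varphi_t|^2$ minus its mean under $\pi_t$.

A bounded continuous function on $\mathbb R^d$ has a continuous rearrangement on $[0,1]$ under a positive density. Also $\pi_t/p_t^\leftarrow=1+O(\epsilon)$ uniformly. Hence, uniformly on $[0,1]$ and for each $t$,

$$P'=1+\epsilon\varphi_T^\sharp+o(\epsilon),\qquad\ell_0[q_0]'=1+\epsilon\varphi_0^\sharp+o(\epsilon),\qquad J_t'=\epsilon\psi_t^\sharp+o(\epsilon).$$

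Since $|J_t'|\le C\epsilon$ uniformly in $t$, we have $G_t=\mathrm{id}+O(\epsilon)$. The formula $G_T'=\exp(-\int_0^TJ_t'\circ G_t\,dt)$ and dominated convergence then give, uniformly,

$$(P\circ\Lambda^{-1})'=1+\epsilon D+o(\epsilon).$$

By the standard formula for isotonic regression, $\Gamma'=\Pi\big((P\circ\Lambda^{-1})'\big)$. The map $\Pi$ is an $L^2$ contraction and preserves constant upper and lower bounds. It commutes with positive scalings and with the addition of constants. Thus $\Gamma'=1+\epsilon\Pi D+o(\epsilon)$ in $L^2$, and $\Gamma'=1+O(\epsilon)$ uniformly. Since $\int\Gamma'=1$, Prop. 3.4 gives the expansion with $L_{\rm opt}=\frac12\|\Pi D\|_2^2$.

Finally, $\varphi_T^\sharp-D$ is nonincreasing and has mean zero. By Chebyshev's integral inequality, its inner product with $\Pi D$ is nonnegative. Therefore

$$\|\Pi D\|_2^2=\langle D,\Pi D\rangle\le\langle\varphi_T^\sharp,\Pi D\rangle\le\mathrm{Var}_{p_0}(\varphi_T)^{1/2}\,\|\Pi D\|_2.\qquad∎$$
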